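\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\half}{\tfrac12}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\RRR}{\mathcal R}
\newcommand{\SSS}{\mathcal S}
\newcommand{\CC}{\mathcal C}
\newcommand{\pb}{\overline p}
\newcommand{\sbar}{\overline\sigma}
\newcommand{\vz}{v^{(0)}}
\newcommand{\vt}{v^{(2)}}
\newcommand{\er}{\mathsf e}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}

\begin{document}
\title{Portfolio Optimization with Small Transaction Costs in a Fast Mean-reverting Rough Environment: the Effective Sharpe Ratio}
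\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Merton problem with one risky asset and a proportional transaction cost $\kappa$. The return and the nondegenerate volatility are bounded $C^1$ functions, with bounded derivatives, of an observed fractional Ornstein--Uhlenbeck factor with Hurst index $H<\half$ and mean-reversion time $\eps$. For a class of smooth utilities containing the power utilities, we expand the value over all admissible strategies up to $o(\sqrt\eps+\kappa^{2/3})$, as $\eps$ and $\kappa$ tend to zero at arbitrary relative speeds. The leading term is a frictionless Merton value. Its squared Sharpe ratio $\Lambda(\kappa/\eps)$ is given by a stationary singular control problem and does not depend on the utility. The function $\Lambda$ connects the investor who tracks the factor to the investor who ignores it. We find its behavior at both ends. Under a nondegeneracy condition, this gives sharp $H$-dependent thresholds on $\kappa$ for the validity of either limiting expansion.
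\end{abstract}

\section{Introduction}

In the portfolio problem of Merton \cite{Me}, the market enters the value function only through its Sharpe ratio. Suppose that the return $\mu$ and the volatility $\sigma$ are driven by a factor that mean-reverts on a short time scale $\eps$. One then expects a Merton problem with an averaged Sharpe ratio. Writing $\av\cdot$ for the stationary average, there are two candidates for its square:
\begin{equation}\label{gap}
\overline\lambda^2=\av{\mu^2/\sigma^2}\qquad\text{and}\qquad \overline\mu^2/\sbar^2,\quad\text{where }\overline\mu=\av\mu,\ \ \sbar^2=\av{\sigma^2}.
\end{equation}
The first is earned by an investor who follows every move of the factor. The second is earned by a ``lazy'' investor who disregards it.

Fouque and Hu \cite{FH} take the factor to be a fractional Ornstein--Uhlenbeck (fOU) process with $H<\half$, in line with the evidence for rough volatility \cite{GJR}. For power utility they show that the value is the Merton value for $\overline\lambda^2$ plus a term of order $\sqrt\eps$, and that $H$ appears only through constants. They also point out that tracking such a factor is impractical, and they offer the lazy strategy as a substitute. The loss from doing so, the gap in \eqref{gap}, is of order one. It therefore dominates every correction term. This paper determines how much of the gap an investor can collect when trading is costly.

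\medskip\noindent{\bf Motivation and related literature.}
The tracking strategy has infinite turnover, so a proportional cost $\kappa>0$, however small, rules it out. For a Markovian factor, the frictionless expansion is built on $\overline\lambda^2$ \cite{FSZ,FHS}, whereas Bichuch and Sircar \cite{BS}, who fix $\kappa$ and let $\eps\to0$, find the constant volatility $\sbar$. Thus the two limits disagree already at leading order. Joint expansions for Markovian factors are given in \cite{BS2} and, for option prices with $\kappa=\eps^2$, in \cite{CGSS}. To our knowledge the passage from one average in \eqref{gap} to the other has not been described, even in the Markovian case.

In a fixed diffusion model, small costs cause a loss of order $\kappa^{2/3}$ \cite{JS,ST,KM}. For the tracking of a fractional target, Autran \cite{Au} obtains the exponent $2H/(1+H)$ and a sharp constant. These results perturb a frictionless optimizer. In our problem the costs change the leading term. Long-run trading of a Markovian signal under linear costs is studied in \cite{LDPB}, and trading of a fractional Brownian price under proportional costs in \cite{CPSY}.

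\begin{table}[h]\centering
\caption{Related expansions.}
\begin{tabular}{|l|l|l|l|}\hline
Paper & Model & Regime & Leading term\\\hline\hline
\cite{FSZ,FHS} & Markovian factor & $\kappa=0$, $\eps\to0$ & Merton value for $\overline\lambda^2$\\
\cite{FH} & rough factor & $\kappa=0$, $\eps\to0$ & Merton value for $\overline\lambda^2$\\
\cite{BS} & Markovian factor & $\kappa$ fixed, $\eps\to0$ & problem with costs and volatility $\sbar$\\
\cite{JS,ST,KM} & fixed It\^o model & $\kappa\to0$ & frictionless value\\
This paper & rough or OU factor & $(\eps,\kappa)\to0$ freely & Merton value for $\Lambda(\kappa/\eps)$\\\hline
\end{tabular}
\end{table}

\medskip\noindent{\bf Main results.}
We consider one asset and one observed factor, with bounded coefficients and a smooth utility (Assumption~\ref{ass}). Let $c=\kappa/\eps$. Theorem~\ref{main} states that
\[
V^{\eps,\kappa}=\vz+\sqrt\eps\,\rho T\big(\overline D(c)D_1^2+\overline E(c)D_1\big)\vz-\kappa^{2/3}\vt+o(\sqrt\eps+\kappa^{2/3}),
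\]
with no relation imposed between $\eps\to0$ and $\kappa\to0$. Here $\vz$ is the frictionless Merton value with squared Sharpe ratio $\Lambda(c)$. This is the best squared Sharpe ratio, net of costs, of a stationary position in the fast environment. The three market parameters $\Lambda,\overline D,\overline E$ are the same for all utilities. At $c=0$ the first two terms are those of \cite{FH}, and $\vt$ is the classical small-cost coefficient.

Theorem~\ref{sharpe} shows that $\Lambda$ goes continuously from $\overline\lambda^2$ at $c=0$ to $\overline\mu^2/\sbar^2$ at $c=\infty$. If an explicit constant $b$ is not zero, then
\[
\overline\lambda^2-\Lambda(c)\asymp c^{2H/(1+H)}\quad(c\to0),\qquad
\Lambda(c)-\frac{\overline\mu^2}{\sbar^2}\sim \frac{\mathfrak g_H|b|^{2/H}}{\sbar^2}\,c^{-2(1-H)/H}\quad(c\to\infty).
\]
The constant $\mathfrak g_H$ is the value of a trading problem for fractional Brownian motion. The first estimate is a stationary version of the rate in \cite{Au}. Consequently, when $b\ne0$, the expansion of \cite{FH} remains accurate exactly when $\kappa\ll\eps^{(1+5H)/(4H)}$, and the lazy expansion is accurate exactly when $\kappa\gg\eps^{(4-5H)/(4-4H)}$.

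Neither an HJB equation nor the distortion transformation is available, and we have no mixing estimate for the optimal stationary position. Two facts replace these tools, both uniform in $c$ (Proposition~\ref{cell}). The stationary shadow price has bounded volatility, and the optimal reward has an explicit martingale approximation, obtained from an envelope argument on Wiener space. Both use the integrability of the fOU kernel. We combine them with shadow price duality \cite{CK} and with a dual form of the epsilon-martingale decomposition of \cite{FPS,GS,FH}. The cubic shadow price used for the term $\kappa^{2/3}$ is an idea from \cite{KM,KL}.

\medskip\noindent{\bf Organization of the paper.}
Section~\ref{setup} describes the model and the stationary problem. Section~\ref{results} contains the theorems and their proofs, and Section~\ref{concl} concludes. The auxiliary results are proved in Appendix~\ref{app}.

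\section{Problem setup and preliminaries}\label{setup}

\subsection{The fast rough environment and the investor}

Let $B$ be the canonical two-sided Brownian motion and $(\Theta_t)$ its ergodic group of increment shifts. Let $\G_t$ be the completed $\sigma$-algebra of increments before $t$, and $\EE_t=\EE[\,\cdot\,|\G_t]$. Fix $a>0$ and $H\in(0,\half)$. The stationary fOU process is
\[
Y_t=\int_{-\infty}^t\K(t-s)\ud B_s,\qquad
\K(t)=\frac{1_{\{t>0\}}}{\Gamma(H+\frac12)}\Big[t^{H-\frac12}-a\int_0^t(t-s)^{H-\frac12}e^{-as}\ud s\Big].
\]
It solves $\ud Y=-aY\ud t+\ud W^{(H)}$, where $W^{(H)}$ is the Mandelbrot--Van Ness fractional Brownian motion built from $B$; see \cite{GS}. From the formula for $\K$,
\begin{equation}\label{ker}
\K\in L^1\cap L^2,\qquad |\K(t)|\le Ct^{H-3/2}\quad(t\ge1).
\end{equation}
Also $\int_0^\infty\K=0$, because $\int_0^t\K$ is a constant multiple of $\int_0^t(t-s)^{H-1/2}e^{-as}\ud s$.

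Put $W^Y_t=\sqrt\eps B_{t/\eps}$ and $W=\rho W^Y+\sqrt{1-\rho^2}\,W^\perp$, where $|\rho|<1$ and $W^\perp$ is an independent Brownian motion. The investor's filtration is generated by $\G_{t/\eps}$ and $W^\perp$. The interest rate is zero, and
\[
\ud S_t=S_t\big[\mu(Y_{t/\eps})\ud t+\sigma(Y_{t/\eps})\ud W_t\big],\qquad S_0=1.
\]
Shares are bought at $(1+\kappa)S$ and sold at $(1-\kappa)S$, with $0<\kappa<1$. A strategy is an adapted c\`adl\`ag number of shares $\theta$ of finite variation, with $\theta_{0-}=0$. For initial capital $x>0$, its liquidation value is
\[
X^\theta_t=x+\int_0^t\theta\ud S-\kappa\int_{[0,t]}S\,|\mathrm d\theta|-\kappa S_t|\theta_t|.
\]
It is admissible if $X^\theta\ge0$ on $[0,T]$. The value, given the past of the factor, is
\[
V^{\eps,\kappa}=\operatorname*{ess\,sup}_{\theta\text{ admissible}}\EE_0\big[U(X_T^\theta)\big].
\]
The following is assumed throughout.

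\begin{assump}\label{ass}
(i) $\mu$ and $\sigma$ are bounded and $C^1$, with bounded derivatives, and $\inf\sigma>0$.

(ii) $U\in C^6(0,\infty)$, $U'>0>U''$, $U'(0+)=\infty$ and $U'(\infty)=0$. With $I=(U')^{-1}$, the functions $U''$, $1/I$ and $I,I',\dots,I^{(5)}$ are bounded in absolute value by $C(y^C+y^{-C})$, and $|yI''(y)|\le C|I'(y)|$.
\end{assump}

Power and logarithmic utilities, and their finite positive combinations, satisfy (ii).

Constants $C$ do not depend on $\eps$, $\kappa$ or $c$. A family of random variables is \emph{tame} if it is bounded in every $L^r$, $r<\infty$, uniformly in the parameters and in $t\in[0,T]$. An It\^o process is \emph{regular} if its initial value, drift and diffusion coefficients are tame. For random quantities, $O(\delta)$ means $\delta$ times a tame quantity, and $o(\delta)$ is meant in $L^1$. For numbers, $O(\Delta^{1-})$ means $O(\Delta^\nu)$ for every $\nu<1$.

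\subsection{The Merton problem in dual variables}

Let $\widetilde U(y)=\sup_{x>0}(U(x)-xy)$ and $\LL=\half(\partial_z^2-\partial_z)$. For $\Lambda\in[0,\overline\lambda^2]$, let $u$ be the solution, by Gaussian convolution, of
\[
\partial_tu+\Lambda\LL u=0,\qquad u(T,z)=\widetilde U(e^z).
\]
Define
\[
J=-e^{-z}u_z,\qquad R=-J_z,\qquad m=-R_z/R,\qquad w=\LL u=\half e^zR,\qquad\text{so that }w_z=(1-m)w.
\]
These are the optimal wealth $J$, the risk tolerance $R$, and the derivative $m$ of risk tolerance with respect to wealth. By Assumption~\ref{ass} and Jensen's inequality, $1/J$, $1/R$ and $\partial_z^ku$ for $k\le6$ grow at most exponentially in $z$, and $m$ is bounded. These bounds are uniform in $t$ and $\Lambda$.

Let $z_0$ solve $J(0,z_0)=x$. The Merton value with squared Sharpe ratio $\Lambda$ is $\vz=u(0,z_0)+xe^{z_0}$. With the usual operator $D_1=R\,\partial_x$,
\begin{equation}\label{D1}
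D_1\vz=2w(0,z_0),\qquad D_1^2\vz=-2w_z(0,z_0),\qquad \partial_\Lambda\vz=Tw(0,z_0)>0.
\end{equation}
We write $z^*_t=z_0-\sqrt\Lambda W_t-\half\Lambda t$. The processes $w(t,z_t^*)$ and $w_z(t,z_t^*)$ are martingales.

\subsection{The stationary trading problem}

A process $q$ is \emph{stationary} if $q_t=q_0\circ\Theta_t$ with $q_0\in L^2(\G_0)$. Let $\SSS$ consist of those that have a c\`adl\`ag version with finite turnover $\tau(q)=\EE\int_{(0,1]}|\mathrm dq|$. We omit the argument $Y$ of $\mu$ and $\sigma$, and the time index in stationary expectations. Set $\ell(y,q)=\mu(y)q-\half\sigma^2(y)q^2$ and $P=\sup|\mu|/\sigma^2$. For $0<c<\infty$ define
\begin{equation}\label{Lambda}
\Lambda(c)=2\sup_{q\in\SSS}\big\{\EE\,\ell(Y,q)-c\,\tau(q)\big\}
=\sup_{0\ne q\in\SSS}\frac{\big(\EE[\mu q]-c\,\tau(q)\big)_+^2}{\EE[\sigma^2q^2]}.
\end{equation}
The second expression follows by optimizing over positive multiples of $q$.

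\begin{prop}\label{cell}
Let $0<c<\infty$.

(i) The first supremum in \eqref{Lambda} has a unique maximizer $p=p^c$. It satisfies $|p|\le P$, $\Lambda(c)=\EE[\sigma^2p^2]$ and
\begin{equation}\label{quad}
2\EE\,\ell(Y,q)-2c\,\tau(q)\le\Lambda(c)-\EE[\sigma^2(q-p)^2],\qquad q\in\SSS.
\end{equation}
There are stationary processes $Z$ and $\beta$ such that
\begin{equation}\label{Z}
\ud Z=(\sigma^2p-\mu)\ud t+\beta\ud B,\qquad |Z|\le c,\qquad Z\ud p=c\,|\mathrm dp|.
\end{equation}

(ii) $|\beta|\le C$.

(iii) Let $\vartheta_s=\EE_s\int_s^\infty\ell_y(Y_t,p_t)\K(t-s)\ud t$. Then $|\vartheta|\le C$ and, for all $L>0$,
\begin{equation}\label{mart}
\EE\Big|\int_0^L\big(\sigma^2p^2-\Lambda(c)\big)\ud t-2\int_0^L(\vartheta-p\beta)\ud B\Big|\le C(1+c+L^H).
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app}. Put $\pb=\overline\mu/\sbar^2$ and $f=\mu-\pb\sigma^2$, so that $\av f=0$. At the two endpoints we set
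\[
p^0=\mu/\sigma^2,\quad\beta^0=0,\qquad p^\infty=\pb,\quad\beta_s^\infty=\EE_s\int_s^\infty f'(Y_t)\K(t-s)\ud t,
\]
and define $\vartheta$ and $\Lambda=\EE[\sigma^2p^2]$ as above. Thus $\Lambda(0)$ and $\Lambda(\infty)$ are the two numbers in \eqref{gap}. For $c\in[0,\infty]$ let
\[
\overline D(c)=\EE[\sigma p(\vartheta-p\beta)],\qquad \overline E(c)=\EE[\sigma\beta p(1-p)].
\]
Then $\overline E(0)=0$, and $\overline D(0)$ is the constant $\overline D$ of \cite{FH}.

\section{Merton problem with costs in the fast rough environment}\label{results}

\subsection{The effective Sharpe ratio}

Let $b=\av{f'}/a$, and let
\[
\mathfrak g_H=\sup_{q\in\SSS}\Big\{2\,\EE\int_0^1q\ud W^{(H)}-\EE[q^2]-2\tau(q)\Big\}.
\]
Integrals of finite variation processes against continuous paths are Riemann--Stieltjes integrals.

\begin{theo}\label{sharpe}
The function $\Lambda$ is convex and nonincreasing. The map $c\mapsto(p^c_0,\beta^c_0,\vartheta^c_0)$ is continuous from $[0,\infty]$ to $L^2$. Moreover:

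(i) $0<\mathfrak g_H<\infty$, and $\displaystyle\lim_{c\to\infty}c^{2(1-H)/H}\big(\Lambda(c)-\Lambda(\infty)\big)=\mathfrak g_H|b|^{2/H}/\sbar^2$.

(ii) If $\mu/\sigma^2$ is not constant, then $\Lambda(0)-\Lambda(c)\asymp c^{2H/(1+H)}$ as $c\to0$.
\end{theo}

\begin{proof}
\emph{Step 1: an interpolation inequality.} Fix $H'\in(0,H)$, and let $[\Psi]$ be the $H'$-H\"older seminorm of a path $\Psi$ on $[0,1]$. Compare $\Psi$ with its linear interpolation of mesh $1/n$, and integrate the difference by parts. This gives
\[
\Big|\int_0^1q\ud\Psi\Big|\le[\Psi]\Big(n^{1-H'}\int_0^1|q|\ud t+n^{-H'}\int_0^1|\mathrm dq|\Big).
\]
Optimize over $n$ pathwise and apply H\"older's inequality. For $q\in\SSS$ we obtain
\begin{equation}\label{interp}
\EE\Big|\int_0^1q\ud\Psi\Big|\le C\,\big\|[\Psi]\big\|_{3/H'}\Big(\|q_0\|_{3/2}+\|q_0\|_{3/2}^{H'}\,\tau(q)^{1-H'}\Big).
\end{equation}

\emph{Step 2: large $c$.} Let $\Phi_t=\int_0^tf(Y)\ud s-\int_0^t\beta^\infty\ud B$ and $L=c^{1/H}$. Put $\Phi^L_t=L^{-H}\Phi_{Lt}$ and $W^L_t=L^{-H}W^{(H)}_{Lt}$. We have
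\[
\ell(y,\pb+q)=\ell(y,\pb)+f(y)q-\half\sigma^2(y)q^2,
\]
and $\int q\beta^\infty\ud B$ has mean zero. Write the position in \eqref{Lambda} as $\pb+L^{H-1}q_{t/L}$. Then
\[
c^{2(1-H)/H}\big(\Lambda(c)-\Lambda(\infty)\big)=\sup_qF_L(q),\qquad
F_L(q)=2\EE\int_0^1q\ud\Phi^L-\EE[\sigma^2q^2]-2\tau(q),
\]
where $q$ ranges over the class $\SSS$ of the Brownian motion $L^{-1/2}B_{L\,\cdot}$. Define $F'_L$ in the same way with $bW^L$ in place of $\Phi^L$ and $\sbar^2$ in place of $\sigma^2$. By self-similarity and a rescaling of $q$,
\[
\sup F_L'=\mathfrak g_H|b|^{2/H}/\sbar^2.
\]

By Lemma~\ref{kernel}, $[\Phi^L]$ is bounded and $[\Phi^L-bW^L]\to0$ in every $L^r$. So \eqref{interp} and Young's inequality bound both functionals by $C\|q_0\|_2-\|q_0\|_2^2/C-\tau(q)$. Hence both suprema are bounded, and both may be restricted to the set $\|q_0\|_2+\tau(q)\le C$. The same bound gives $\mathfrak g_H<\infty$.

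Take $q$ in this set, and let $q^M$ be its truncation at $\pm M$, with $M\ge1$. Then $\|q_0-q_0^M\|_{3/2}\le CM^{-1/3}$ and $\tau(q-q^M)\le C$. Truncation reduces the quadratic term and the turnover. By \eqref{interp}, it therefore lowers either functional by at most $CM^{-H'/3}$. Next,
\[
F_L(q^M)-F'_L(q^M)=2\EE\int_0^1q^M\ud(\Phi^L-bW^L)-\EE\int_0^1(q^M)^2\ud\Sigma^L,\qquad
\Sigma^L_t=\int_0^t\big(\sigma^2(Y_{Ls})-\sbar^2\big)\ud s.
\]
The paths $\Sigma^L$ are uniformly Lipschitz and tend to zero by the ergodic theorem. Thus $[\Sigma^L]\to0$ in every $L^r$. For fixed $M$, \eqref{interp} shows that the difference tends to zero uniformly in $q$. Letting $L\to\infty$ and then $M\to\infty$ proves the limit in (i).

To see that $\mathfrak g_H>0$, take $q_t=-\int_{t-1}^t(W^{(H)}_s-W^{(H)}_{s-1})\ud s$. The increments of $W^{(H)}$ over disjoint intervals have a strictly negative covariance density, so
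\[
\EE\int_0^1q\ud W^{(H)}=\lim_{n\to\infty}n\,\EE\big[q_0W^{(H)}_{1/n}\big]>0.
\]
Running this rule on the time scale $L$ multiplies its gain rate by $L^{H-1}$ and its turnover by $L^{-1}$. For large $L$ the gain exceeds the turnover, and a small multiple of the position has a positive objective.

\emph{Step 3: small $c$.} Completing the square gives
\begin{equation}\label{track}
\Lambda(0)-\Lambda(c)=\inf_{q\in\SSS}\big\{\EE[\sigma^2(q-p^0)^2]+2c\,\tau(q)\big\}.
\end{equation}
We follow the argument of \cite[Theorem 2.8]{Au}, with $h=c^{1/(1+H)}$. Since $\|p^0_h-p^0_0\|_2\le Ch^H$, the position $q_t=h^{-1}\int_{t-h}^tp^0\ud s$ bounds \eqref{track} by $Ch^{2H}$.

For the lower bound, note that $(Y_0,h^{-H}(Y_h-Y_0))$ converges in law to a pair of independent nondegenerate Gaussian variables. If $\mu/\sigma^2$ is not constant, then for small $h$ and every $q\in\SSS$,
\[
h^H/C\le\EE|p^0_h-p^0_0|\le2\|q_0-p_0^0\|_2+h\,\tau(q).
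\]
One of the two terms in \eqref{track} is therefore at least $h^{2H}/C$. This proves (ii).

\emph{Step 4: continuity.} Convexity and monotonicity follow from \eqref{Lambda} and \eqref{track}. For $c,c'\in(0,\infty)$, \eqref{quad} gives
\[
\EE[\sigma^2(p^{c'}-p^c)^2]\le\Lambda(c)-\Lambda(c')+2(c-c')\tau(p^{c'}),
\]
and $c'\tau(p^{c'})\le C$. So $p^c$ is continuous on $(0,\infty)$. It is continuous at $0$ by \eqref{track}. It is continuous at $\infty$ because \eqref{quad} with $q=\pb$ gives
\begin{equation}\label{tail}
\EE[\sigma^2(p^c-\pb)^2]\le\Lambda(c)-\Lambda(\infty)\le Cc^{-2(1-H)/H}.
\end{equation}
The continuity of $\vartheta^c$ follows since $\K\in L^1$.

For finite $c,c'$, with $Z^0=0$, It\^o's formula and stationarity give
\[
\EE(\beta^c-\beta^{c'})^2=-2\EE\big[(Z^c-Z^{c'})\sigma^2(p^c-p^{c'})\big].
\]
So $\beta^c$ is uniquely determined, and is continuous on $[0,\infty)$. Finally, by \eqref{Z},
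\[
\int_0^L(\beta^c-\beta^\infty)\ud B=Z_L-Z_0-\int_0^L\sigma^2(p^c-\pb)\ud t+\Phi_L.
\]
For $L=c^{1/H}$ the right side has $L^2$ norm at most $CL^H$, by \eqref{tail} and Lemma~\ref{kernel}. Hence $\|\beta_0^c-\beta_0^\infty\|_2\le CL^{H-1/2}\to0$.
\end{proof}

\subsection{First order approximation to the value}\label{value}

For $c\in[0,\infty]$, compute $\vz$ and $D_1$ with $\Lambda=\Lambda(c)$, and set
\[
Q^\eps(c)=\vz+\sqrt\eps\,\rho T\big(\overline D(c)D_1^2+\overline E(c)D_1\big)\vz.
\]
With $\Lambda=\Lambda(\infty)$, set
\[
\vt=\Big(\frac32\Big)^{2/3}\sbar^2\int_0^T\EE\Big[\big(w\,|\pb(1-\pb m)|^{4/3}\big)(t,z_t^*)\Big]\ud t.
\]

\begin{theo}\label{main}
Under Assumption~\ref{ass}, as $(\eps,\kappa)\to(0,0)$ in any manner,
\begin{equation}\label{expansion}
V^{\eps,\kappa}=Q^\eps(\kappa/\eps)-\kappa^{2/3}\vt+o(\sqrt\eps+\kappa^{2/3})\qquad\text{in }L^1.
\end{equation}
\end{theo}

For $U(x)=x^{1-\gamma}/(1-\gamma)$, this says that $V^{\eps,\kappa}=U(xe^{\mathfrak rT})+o(\sqrt\eps+\kappa^{2/3})$, where $c=\kappa/\eps$, $\overline\pi=\overline\mu/(\gamma\sbar^2)$ and
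\[
\mathfrak r=\frac{\Lambda(c)}{2\gamma}+\sqrt\eps\,\rho\Big(\frac{1-\gamma}{\gamma^2}\overline D(c)+\frac{\overline E(c)}\gamma\Big)
-\frac{\gamma\sbar^2}2\Big(\frac{3\kappa\,\overline\pi^2(1-\overline\pi)^2}{2\gamma}\Big)^{2/3}.
\]

We prove an upper bound here and a lower bound in Section~\ref{strategy}. They match up to $o(\sqrt\eps)+O(\kappa^{2/3})$. Section~\ref{band} identifies the remaining term. By a subsequence argument, we may assume that $c=\kappa/\eps$ converges in $[0,\infty]$. In the rest of Section~\ref{results}, the processes $\mu,\sigma,p,Z,\beta,\vartheta$ are evaluated at time $t/\eps$.

We first recall weak duality. Let $\widetilde S$ be a continuous semimartingale with $|\widetilde S-S|\le\kappa S$. Integration by parts gives $X^\theta=x+\int\theta\ud\widetilde S-\CC$, where
\begin{equation}\label{cost}
\CC_t=\int_{[0,t]}\big(\kappa S|\mathrm d\theta|-(\widetilde S-S)\ud\theta\big)+\kappa S_t|\theta_t|+(\widetilde S_t-S_t)\theta_t\ge0.
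\end{equation}
Suppose that the drift of $\widetilde S$ is $\lambda\ud\av{\widetilde S,W}$ with $\lambda$ bounded, and put
\begin{equation}\label{zA}
z_t=z_0-\int_0^t\lambda\ud W-\half\int_0^t\lambda^2\ud s,\qquad A_t=\int_0^t(\lambda^2-\Lambda)\ud s.
\end{equation}
Then $e^z(x+\int\theta\ud\widetilde S)$ is a local martingale. For admissible $\theta$ it is nonnegative, so $\EE_0[e^{z_T}X^\theta_T]\le xe^{z_0}$. Fenchel's inequality now gives
\begin{equation}\label{dual}
V^{\eps,\kappa}\le\widetilde V:=\EE_0[u(T,z_T)]+xe^{z_0}.
\end{equation}
We write $J_t$, $R_t$, $m_t$, $w_t$ for these functions evaluated at $(t,z_t)$.

\begin{prop}\label{upper}
For $\Lambda=\Lambda(c)$ and $\widetilde S=S(1+\eps Z)$, we have $\widetilde V=Q^\eps(c)+o(\sqrt\eps+\kappa^{2/3})$.
\end{prop}

\begin{proof}
By \eqref{Z}, $|\eps Z|\le\kappa$ and
\begin{equation}\label{Stilde}
\frac{\ud\widetilde S}S=\big(\sigma^2p+\sqrt\eps\rho\sigma\beta+\eps Z\mu\big)\ud t+(1+\eps Z)\sigma\ud W+\sqrt\eps\,\beta\ud W^Y.
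\end{equation}
Since $\beta$ is bounded uniformly in $c$, the process
\[
\lambda=\frac{\sigma^2p+\sqrt\eps\rho\sigma\beta+\eps Z\mu}{(1+\eps Z)\sigma+\sqrt\eps\rho\beta}
=\sigma p+\sqrt\eps\rho\beta(1-p)+O(\eps+\kappa)
\]
is well defined and uniformly bounded for small $\eps$ and $\kappa$. Square this expansion and apply \eqref{mart} with $L=t/\eps$. It follows that the hypothesis of Lemma~\ref{exp} holds with
\[
\alpha=2\sqrt\eps\rho\sigma\beta p(1-p),\qquad M=2\sqrt\eps\int(\vartheta-p\beta)\ud W^Y,\qquad\Delta=\eps^{1-H}+\kappa.
\]
As $H<\half$, an error $O(\Delta^{1-})$ is $o(\sqrt\eps+\kappa^{2/3})$. Lemma~\ref{exp}(ii) therefore gives
\[
\widetilde V=\vz+2\sqrt\eps\rho\,\EE_0\int_0^T\big[w\,\sigma\beta p(1-p)-w_z\,\sigma p(\vartheta-p\beta)\big]\ud t+o(\sqrt\eps+\kappa^{2/3}).
\]
By Theorem~\ref{sharpe}, the two stationary factors converge in $L^2$ along our sequence of values of $c$. The ergodic theorem for their limits shows that Lemma~\ref{exp}(iii) applies. Together with \eqref{D1}, this proves the claim.
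\end{proof}

\subsection{Asymptotic optimality of the stationary position}\label{strategy}

The natural number of shares is $pn$, where $n=R/S$. Since $n$ has infinite variation in general, we smooth it. For a regular process $g$, let $\mathsf Mg$ solve
\[
\ud(\mathsf Mg)=\kappa^{-2/3}(g-\mathsf Mg)\ud t,\qquad(\mathsf Mg)_0=g_0.
\]
Then $(g-\mathsf Mg)_t=\int_0^t\exp(-(t-s)\kappa^{-2/3})\ud g_s$, and so
\begin{equation}\label{ema}
g-\mathsf Mg=O(\kappa^{1/3}),\qquad\int_0^T|\mathrm d(\mathsf Mg)|=O(\kappa^{-1/3}).
\end{equation}
For any strategy $\theta$, let $\theta'=\theta1_{[0,T_*)}$ with $T_*=\inf\{t\le T:X^\theta_t\le J_t/2\}$ and $\inf\emptyset=\infty$. This liquidation rule ensures admissibility (Lemma~\ref{gaplem}).

\begin{prop}\label{lower}
For $\theta=p\,\mathsf Mn$, we have $\EE[\widetilde V-U(X_T^{\theta'})]\le C\kappa^{2/3}+o(\sqrt\eps)$.
\end{prop}

\begin{proof}
We have $\mathsf Mn>0$ and $\eps Z\ud p=\kappa|\mathrm dp|$. So the trades caused by $p$ are executed at the price $\widetilde S$ and contribute nothing to \eqref{cost}. By \eqref{ema}, $\sup\CC=O(\kappa^{2/3})$.

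Put $\ud\Pi=\lambda(\lambda\ud t+\ud W)$. The functions $J$ and $R$ solve $\partial_tg+\half\Lambda(g_{zz}+g_z)=0$, so It\^o's formula gives
\begin{equation}\label{JR}
\ud J=R\ud\Pi+\half(J_{zz}+J_z)\ud A,\qquad \ud R=mR\ud\Pi+\half(R_{zz}+R_z)\ud A.
\end{equation}
By \eqref{Stilde} and \eqref{ema}, the drift and diffusion coefficients of $\theta\ud\widetilde S-R\ud\Pi$ are $O(\sqrt\eps+\kappa^{1/3})$. Let $\er=X^\theta-J$ and $\Delta=\eps^{1-H}+\kappa$. Lemma~\ref{exp}(i) controls the integral against $A$. Thus, for every tame $\Xi\ge0$,
\[
\EE[\Xi\,\er_T^2]\le C\kappa^{2/3}+O(\Delta^{1-}),\qquad \EE[\Xi\sup|\er|^3]=O(\Delta^{1-}).
\]
Lemma~\ref{gaplem} completes the proof.
\end{proof}

Since $\EE_0U(X_T^{\theta'})\le V^{\eps,\kappa}\le\widetilde V$, the two propositions prove Theorem~\ref{main} when $\kappa^{2/3}=o(\sqrt\eps)$. In that range, which includes $\kappa\asymp\eps$, the strategy $\theta'$ is optimal among all admissible strategies up to $o(\sqrt\eps)$.

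\subsection{The correction of order $\kappa^{2/3}$}\label{band}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Passing to a subsequence, it remains to treat the case $\sqrt\eps\le C\kappa^{2/3}$. We give a small part of the spread to the fast factor. Fix $\nu$ with $\frac H{4-4H}<\nu<\frac14$, and put $c'=\eps^{-\nu}$ and $\kappa'=\eps c'$. Then $\kappa'=o(\kappa)$.

From now on $p,Z,\beta,\Lambda,\widetilde S,\lambda,z,\widetilde V$ are the objects of Proposition~\ref{upper} for the pair $(\eps,\kappa')$. By \eqref{tail} and $\eps\le C\kappa^{4/3}$, there is $\iota>0$ such that, with $\Delta=\kappa^{2/3+\iota}$,
\begin{equation}\label{small}
\big(\Lambda(c')-\Lambda(\infty)\big)+\EE(p-\pb)^2+\kappa^{1/3}\EE|p-\pb|+\eps^{1-H}+\kappa\le C\Delta.
\end{equation}
Eventually $c\ge c'$, and $c'\to\infty$. So Theorem~\ref{sharpe} and Proposition~\ref{upper} give
\begin{equation}\label{base}
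\widetilde V=Q^\eps(c)+o(\kappa^{2/3}).
\end{equation}
Put $j=1-\pb m$.

\emph{Step 1: upper bound.} Let $\hat\kappa=\kappa-\kappa'$. Let $\zeta=-(2\pb j/3)^{1/3}$, with the real cube root; this process is bounded. Let $\xi$ be the Skorokhod reflection in $[-1,1]$ of $\hat\kappa^{-1/3}\int\sigma\zeta\ud W$. The polynomial $\varphi(\xi)=(3\xi-\xi^3)/2$ satisfies $|\varphi|\le1$ on $[-1,1]$ and $\varphi'(\pm1)=0$. Hence
\begin{equation}\label{cubic}
\hat\kappa\ud\varphi(\xi)=-\tfrac32\hat\kappa^{1/3}\sigma^2\zeta^2\xi\ud t+\hat\kappa^{2/3}\sigma\zeta\varphi'(\xi)\ud W.
\end{equation}
The price $S^\sharp=S(1+\eps Z+\hat\kappa\varphi(\xi))$ lies in the spread. Mark the corresponding objects in \eqref{zA} and \eqref{dual}, with the same $\Lambda$, by $\sharp$. As in Proposition~\ref{upper},
\begin{align*}
\lambda^\sharp&=\lambda-\tfrac32\hat\kappa^{1/3}\sigma\zeta^2\xi+\hat\kappa^{2/3}\sigma\zeta\varphi'(\xi)(1-p)+O(\kappa),\\
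(\lambda^\sharp)^2-\lambda^2&=-3\hat\kappa^{1/3}\sigma^2p\zeta^2\xi+\hat\kappa^{2/3}\sigma^2\big[\tfrac94\zeta^4\xi^2+2\zeta\varphi'(\xi)p(1-p)\big]+O(\kappa).
\end{align*}
In the second line, replace $p$ by $\pb$ using \eqref{small}, and integrate the first term using \eqref{cubic}. This shows that $A^\sharp$ satisfies the hypothesis of Lemma~\ref{exp}, with the present $\Delta$ and
\[
\alpha^\sharp=\alpha+\hat\kappa^{2/3}\sigma^2\big[\tfrac94\zeta^4\xi^2+2\zeta\varphi'(\xi)\pb(1-\pb)\big],\qquad
M^\sharp=M-2\pb\hat\kappa^{2/3}\int\sigma\zeta\varphi'(\xi)\ud W.
\]
All the coefficients here are $O(\kappa^{2/3})$. Moreover $z^\sharp-z$, $\lambda^\sharp-\lambda$ and $\lambda-\sigma\pb$ tend to zero in every $L^r$. Apply Lemma~\ref{exp}(ii) to both prices, and use $w_z=(1-m)w$ and $\pb j=-\frac32\zeta^3$. This yields
\begin{align*}
\kappa^{-2/3}(\widetilde V^\sharp-\widetilde V)
&=\EE_0\int_0^T\sigma^2w\big[\tfrac94\zeta^4\xi^2+2\zeta\varphi'(\xi)\pb j\big]\ud t+o(1)\\
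&=\EE_0\int_0^T\sigma^2w\zeta^4\big[\tfrac{27}4(\xi^2-\tfrac13)-\tfrac94\big]\ud t+o(1).
\end{align*}
The polynomial $F_0(\xi)=\xi^4/6-\xi^2/3$ has $F_0'(\pm1)=0$ and $\half F_0''=\xi^2-\frac13$. It\^o's formula for $F_0(\xi)$ gives $\int_0^t\sigma^2\zeta^2(\xi^2-\frac13)\ud s=O(\kappa^{1/3})$. Also $\frac94\zeta^4=(\frac32)^{2/3}|\pb j|^{4/3}$. By Lemma~\ref{exp}(iii),
\begin{equation}\label{up2}
V^{\eps,\kappa}\le\widetilde V^\sharp=\widetilde V-\kappa^{2/3}\vt+o(\kappa^{2/3}).
\end{equation}

\emph{Step 2: a band strategy.} Fix $\varpi\in(0,1)$, and let $k=\big(3(j^2+\varpi)/(2|\pb|)\big)^{1/3}$. If $\pb=0$, take $k=1$. The process $k$ is regular, bounded and bounded away from zero.

Let $N$ start at $n_0$ and move only as needed to keep $\delta=\log(N/n)$ in $[-\kappa^{1/3}k,\kappa^{1/3}k]$. This is a Skorokhod problem in an interval with continuous endpoints and positive width, so $N$ is adapted, continuous and of finite variation \cite{BKR}. Now put $\xi=\kappa^{-1/3}\delta/k$ and $\psi=\sigma-m\lambda$. By \eqref{JR},
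\[
\ud\xi=\kappa^{-1/3}k^{-1}(\mathrm d\log N+\psi\ud W)+O(\kappa^{-1/3})\ud t+O(1)\ud W.
\]
For an even polynomial $F$ and a regular process $g$, It\^o's formula for $\kappa^{2/3}gk^2F(\xi)$ gives
\[
\kappa^{1/3}F'(1)\int_0^tgk\,|\mathrm d\log N|=\half\int_0^tgF''(\xi)\psi^2\ud s+O(\kappa^{1/3}).
\]
We use this with $F=\xi^2$ and with $F=F_0$. For regular $g$, we get
\begin{equation}\label{local}
\kappa^{1/3}\int_0^Tg\,|\mathrm d\log N|=\int_0^T\frac{g\psi^2}{2k}\ud t+O(\kappa^{1/3}),\qquad
\int_0^t\psi^2(\xi^2-\tfrac13)\ud s=O(\kappa^{1/3}).
\end{equation}

The gains and losses caused by the band have to be reinvested. To do so, define
\[
\eta=\int\delta\,(\mathrm d\Pi-m\lambda^2\ud t),\qquad\theta=\pb\big(N+\mathsf M(mn\eta)\big).
\]
The process $\kappa^{-1/3}\eta$ is regular. By \eqref{ema} and \eqref{local},
\[
S\theta=\pb R(1+\delta+m\eta)+O(\kappa^{2/3}),\qquad
\sup\CC\le(\kappa+\kappa')|\pb|\int_0^TRe^{\delta}|\mathrm d\log N|+O(\kappa)=O(\kappa^{2/3}).
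\]
The coefficients of $\pb\ud\widetilde S/S-\mathrm d\Pi$ are bounded by $C(|p-\pb|+\kappa^{2/3})$, and $\EE|p-\pb|^r\le C_r\Delta$ for $r\ge2$. From \eqref{JR},
\[
\ud(R\eta)=R(\delta+m\eta)\ud\Pi+\half\eta(R_{zz}+R_z)\ud A.
\]
Write $X^\theta-J=R\eta+\er'$. The preceding estimates, the H\"older and Burkholder--Davis--Gundy inequalities, and Lemma~\ref{exp}(i) give, for every tame $\Xi\ge0$,
\[
\EE[\Xi(\er'_T)^2]+\EE[\Xi\sup|\er'|^3]=O(\Delta^{1-}).
\]
Since $\sup|R\eta|=O(\kappa^{1/3})$, Lemma~\ref{gaplem} applies. Using $\half|U''(J_T)|R_T^2=w_T$, we obtain
\begin{equation}\label{gap2}
\EE[\widetilde V-U(X_T^{\theta'})]\le\EE[w_T\eta_T^2]+\EE[e^{z_T}\CC_T]+o(\kappa^{2/3}).
\end{equation}

\emph{Step 3: the loss of the band strategy.} We have $\ud w=\LL w\ud A-\lambda(1-m)w\ud W$. In the drift of $w\eta^2$, the terms linear in $\eta$ cancel, so
\[
\EE[w_T\eta_T^2]=\EE\int_0^Tw\lambda^2\delta^2\ud t+\EE\int_0^T\eta^2\LL w\ud A.
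\]
The last term is $o(\kappa^{2/3})$, by Lemma~\ref{exp}(i) for the regular process $\kappa^{-2/3}\eta^2\LL w$. For the cost term in \eqref{gap2}, use the martingale property of $e^z$, the identity $e^zR=2w$, and \eqref{local}. Since $\psi-\sigma j\to0$ in every $L^r$,
\[
\kappa^{-2/3}\,\EE[\widetilde V-U(X_T^{\theta'})]\le\EE\int_0^Tw\sigma^2\Big(\pb^2k^2\xi^2+\frac{|\pb|j^2}k\Big)\ud t+o(1).
\]
The bracket is at most $\pb^2k^2+\pb^2k^2(\xi^2-\frac13)$. Split the second summand using
\[
1=\frac{j^2}{j^2+\varpi}+\frac\varpi{j^2+\varpi}.
\]
The first part contributes $o(1)$, by \eqref{local} and Lemma~\ref{exp}(iii). The second part is bounded by $C\varpi^{2/3}$, with $C$ independent of $\varpi$. Finally, $\pb^2k^2\to(\frac32)^{2/3}|\pb j|^{4/3}$ uniformly as $\varpi\to0$. Apply Lemma~\ref{exp}(iii) once more and then let $\varpi\to0$. We find
\[
\limsup\kappa^{-2/3}\,\EE[\widetilde V-V^{\eps,\kappa}]\le\vt.
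\]
With \eqref{up2}, this shows that the nonnegative variable $\widetilde V^\sharp-V^{\eps,\kappa}$ has mean $o(\kappa^{2/3})$. Now \eqref{base} and \eqref{up2} give \eqref{expansion}.
\end{proof}

\subsection{Tracking the factor or ignoring it}

The condition $b\ne0$ holds, for instance, when $\mu$ is a nonzero constant and $\sigma$ is strictly increasing.

\begin{cor}
Suppose that $b\neq0$. Then $\Lambda$ is strictly decreasing on $[0,\infty]$. Along any sequence $(\eps,\kappa)\to(0,0)$:

(i) $V^{\eps,\kappa}=Q^\eps(0)+o(\sqrt\eps)$ if and only if $\kappa\,\eps^{-(1+5H)/(4H)}\to0$;

(ii) $V^{\eps,\kappa}=Q^\eps(\infty)-\kappa^{2/3}\vt+o(\sqrt\eps+\kappa^{2/3})$ if and only if $\kappa\,\eps^{-(4-5H)/(4-4H)}\to\infty$.
\end{cor}

\begin{proof}
Since $b\ne0$, the ratio $\mu/\sigma^2$ is not constant. By Theorem~\ref{sharpe}(i), the convex nonincreasing function $\Lambda$ never reaches its limit, so it is strictly decreasing.

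By Theorem~\ref{main} and \eqref{D1}, either side of (i) forces $c\to0$, and hence $\kappa^{2/3}=o(\sqrt\eps)$. By the continuity of $\overline D$ and $\overline E$, the expansion in (i) is then equivalent to $\Lambda(0)-\Lambda(c)=o(\sqrt\eps)$. Apply Theorem~\ref{sharpe}(ii).

In the same way, the expansion in (ii) is equivalent to $c^{-2(1-H)/H}=o(\sqrt\eps+\kappa^{2/3})$. When $\kappa\ge\eps^{3/4}$, the left side is automatically $o(\sqrt\eps)$. So the condition is equivalent to $c^{-2(1-H)/H}=o(\sqrt\eps)$, which is the one stated.
\end{proof}

For $H=0.1$, the value used in \cite{FH}, the two conditions read $\kappa\ll\eps^{15/4}$ and $\kappa\gg\eps^{35/36}$.

\subsection{Comparison with the Markovian case}

Proposition~\ref{cell}, the bound \eqref{tail}, the continuity in $c$ and Theorem~\ref{main} use the kernel only through \eqref{ker}. (For continuity at $c=0$, it suffices that $p^0$ is continuous in $L^2$.) The Ornstein--Uhlenbeck kernel $e^{-at}$ satisfies \eqref{ker} for every $H\in(0,\half)$. So Theorem~\ref{main} also holds for that Markovian factor.

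For the same reason, \eqref{tail} shows that in the Markovian case $\Lambda(c)-\Lambda(\infty)$ decays faster than any power of $c$. For the fOU factor with $b\ne0$, it decays as an exact power. The cause is that the cumulated return contains the fractional Brownian motion $bW^{(H)}$, which can be forecast over the long holding periods $c^{1/H}$. Thus the small-cost exponent comes from the singularity of $\K$ at zero, and the large-cost exponent comes from its tail.

\section{Conclusion}\label{concl}

To leading order, a fast factor and a small proportional cost act together as a frictionless market with squared Sharpe ratio $\Lambda(\kappa/\eps)$. We have computed the corrections of orders $\sqrt\eps$ and $\kappa^{2/3}$, uniformly in the ratio $\kappa/\eps$. The Hurst index does not affect the orders in the frictionless first order expansion, but it decides for which costs that expansion is valid.

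The functions $\Lambda$, $\overline D$, $\overline E$ and the constant $\mathfrak g_H$ are characterized by stationary problems, and we do not have closed forms for them. Our proofs do not cover $H>\half$, where the kernel is not integrable, nor several risky assets, where the scalar recursion behind the bound on $\beta$ is lost.

\appendix
\section{Technical Lemmas}\label{app}

For a bounded stationary process $g$ and $L>0$, define
\[
\Phi_L(g)=\int_{-\infty}^L\EE_s\Big[\int_0^Lg_t\K(t-s)\ud t\Big]\ud B_s-\int_0^L\EE_s\Big[\int_s^\infty g_t\K(t-s)\ud t\Big]\ud B_s.
\]
By the Clark--Ocone formula, the process $\Phi$ in the proof of Theorem~\ref{sharpe} is $\Phi(f'(Y))$.

\begin{lem}\label{kernel}
For $r<\infty$ and $L>0$, we have $\|\Phi_L(g)\|_r\le C_r\|g\|_\infty L^H$. The seminorms $[\Phi^L]$ are bounded in $L^r$, and $[\Phi^L-bW^L]\to0$ in $L^r$ as $L\to\infty$.
\end{lem}

\begin{proof}
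The integrand of $\Phi_L(g)$ is bounded by $\|g\|_\infty\chi(s)$, where
\[
\chi(s)=\int_0^L|\K(t-s)|\ud t\quad(s<0),\qquad\chi(s)=\int_L^\infty|\K(t-s)|\ud t\quad(0\le s\le L).
\]
For $L\le1$, Young's inequality gives $\int\chi^2\le CL\le CL^{2H}$. For $L\ge1$, \eqref{ker} bounds $\chi(s)$ by $C(1+L-s)^{H-1/2}$ on $[0,L]$, by $C(1+|s|)^{H-1/2}$ on $[-L,0)$, and by $CL|s|^{H-3/2}$ for $s<-L$. So again $\int\chi^2\le CL^{2H}$. The first claim follows from the Burkholder--Davis--Gundy inequality.

Suppose that $\EE g=0$. Then $\|\EE_0g_t\|_2\to0$ as $t\to\infty$, since $\bigcap_s\G_s$ is trivial. The $L^2$ norm of the integrand is bounded by $\chi$ computed with the kernel $|\K(t)|\,\|\EE_0g_t\|_2=o(t^{H-3/2})$. Splitting this kernel at a large fixed time gives $\|\Phi_L(g)\|_2=o(L^H)$. By interpolation, the same holds in $L^r$.

Since $\int\K=0$, we have $\Phi_L(1)=\int_0^LY\ud t=(W^{(H)}_L-Y_L+Y_0)/a$. Therefore $\Psi=\Phi^L-bW^L$ satisfies
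\[
\|\Psi_t-\Psi_s\|_r=|t-s|^H\omega_r(L|t-s|),
\]
where $\omega_r$ is bounded and vanishes at infinity. For large $r$, the Garsia--Rodemich--Rumsey inequality gives $[\Psi]^r\le C\iint|\Psi_t-\Psi_s|^r|t-s|^{-H'r-2}\ud s\ud t$. Dominated convergence shows that $[\Psi]\to0$ in $L^r$. The same inequality and the first claim bound $[\Phi^L]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cell}]
\emph{Step 1: the dual problem.} Let $\mathcal Z$ be the linear space of pairs $(Z,\alpha)$ of stationary processes such that $Z$ is bounded and $\EE_0[Z_t-Z_0-\int_0^t\alpha\ud s]=0$ for all $t\ge0$. For such a pair, martingale representation gives a continuous version with $\ud Z=\alpha\ud t+\beta\ud B$. The process $\beta$ can be taken stationary, being the density of $\av{Z,B}$.

The pairs with $|Z|\le c$ form a closed convex subset of $L^2\times L^2$. On this set the functional $\EE[(\mu+\alpha)^2/\sigma^2]$ is convex, continuous and coercive. Take a minimizer $(Z,\alpha)$. Put $p=(\mu+\alpha)/\sigma^2$ and $\tau_*=-\EE[p\alpha]/c$. The first order condition and symmetry give
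\[
|\EE[p\alpha']|\le\tau_*\|Z'\|_\infty\qquad\text{for all }(Z',\alpha')\in\mathcal Z.
\]
For bounded stationary $g$ and $t>0$, the pair $Z_0'=\int_0^t\EE_0g_s\ud s$, $\alpha_0'=\EE_0g_t-g_0$ belongs to $\mathcal Z$. For this pair, $\EE[p\alpha']=\EE[(p_{-t}-p_0)g_0]$. Choosing $g_0=\operatorname{sign}(p_{-t}-p_0)$ gives
\[
\EE|p_0-p_{-t}|\le\tau_*t.
\]
By monotone convergence along dyadic partitions, followed by passage to right limits, $p\in\SSS$ and $\tau(p)\le\tau_*$.

Now integrate $Zp$ by parts on $[0,1]$. The local martingale $\int p\beta\ud B$ is dominated by the other terms, which have integrable suprema, so its mean is zero. By stationarity,
\[
\EE\int_0^1Z\ud p=-\EE[p\alpha]=c\tau_*\ge c\,\tau(p).
\]
Since $|Z|\le c$, this proves \eqref{Z}.

For an adapted c\`adl\`ag $q$ of finite variation, let $\RRR_L(q)=\int_0^L\ell(Y,q)\ud t-c\int_{(0,L]}|\mathrm dq|$. Integration by parts gives
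\begin{equation}\label{ident}
\RRR_L(q)=\half\int_0^L\sigma^2\big(p^2-(q-p)^2\big)\ud t-\int_{(0,L]}\big(c|\mathrm dq|-Z\ud q\big)+\int_0^Lq\beta\ud B-[Zq]_0^L.
\end{equation}
For $q\in\SSS$, taking expectations gives \eqref{quad} with $\EE[\sigma^2p^2]$ in place of $\Lambda(c)$, and equality holds for $q=p$. So $p$ is the unique maximizer and $\Lambda(c)=\EE[\sigma^2p^2]$. Truncation at $\pm P$ neither lowers $\ell$ nor raises the turnover, so $|p|\le P$. This proves (i).

\emph{Step 2: a problem on a grid.} Fix $L$, and let $t_i=iL/n$ with $n\ge L$. We maximize $\EE\RRR_L$ over bounded adapted positions that change only at $t_1,\dots,t_{n-1}$. The dynamic programming equations are $\mathsf v_n=0$ and
\[
\mathsf u_i(x)=\EE_{t_i}\Big[\int_{t_i}^{t_{i+1}}\ell(Y_t,x)\ud t+\mathsf v_{i+1}(x)\Big],\qquad
\mathsf v_i(x)=\max_{x'}\{\mathsf u_i(x')-c|x'-x|\}.
\]
By backward induction, $\mathsf u_i$ is $C^1$ and strongly concave, $\mathsf u_i'(-P)\ge0\ge\mathsf u_i'(P)$, and
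\begin{equation}\label{clip}
\mathsf v_i'=\max\{-c,\min\{\mathsf u_i',c\}\}.
\end{equation}
(This is the discrete form of the known link between singular control and Dynkin games \cite{KW}.)

The optimal position $q$ starts at the zero of $\mathsf u_0'$. At $t_i$, $i\ge1$, it moves to the nearest point of the interval $\{|\mathsf u_i'|\le c\}$. Hence $|q|\le P$ and $\mathsf u_i'(q_{t_i})=\mathsf v_i'(q_{t_{i-1}})$. It is also optimal conditionally on each $\G_{t_i}$, among positions that agree with it before $t_i$.

Sampling $p$ on the grid does not increase its variation, and changes its expected running reward by at most $CL^2\tau(p)/n$. Choose $n$ so large that $\EE\RRR_L(q)\ge\half\Lambda(c)L-1$. Then \eqref{ident} gives
\begin{equation}\label{close}
\EE\int_0^L(q-p)^2\ud t+\EE\int_{(0,L]}\big(c|\mathrm dq|-Z\ud q\big)\le C(1+c).
\end{equation}

We shall perturb the noise. For $s<s'$ and $\eta\in\mathbb R$, let $T_\eta$ add the drift $\eta1_{[s,s']}$ to the increments of $B$. Then
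\[
Y_t\circ T_\eta=Y_t+\eta h(t),\qquad h(t)=\int_s^{s'}\K(t-t')\ud t',\qquad\int|h|\le\|\K\|_1(s'-s).
\]
The Cameron--Martin formula reads
\begin{equation}\label{CM}
\EE_s[F\circ T_\eta]=\EE_s[F\mathcal E_\eta],\qquad\mathcal E_\eta=\exp\big(\eta(B_{s'}-B_s)-\half\eta^2(s'-s)\big).
\end{equation}

\emph{Step 3: the bound on $\beta$.} Let $\widehat Z_t=\EE_t\int_t^L(\mu-\sigma^2q)\ud t'$, and write $\ud\widehat Z=(\sigma^2q-\mu)\ud t+\widehat\beta\ud B$. Backward induction gives $\widehat Z_{t_i}=\mathsf u_i'(q_{t_i})$, so $|\widehat Z|\le c+C$. On $[t_i,t_{i+1}]$, the process $\widehat\beta$ is the It\^o integrand of
\[
F=\int_{t_i}^{t_{i+1}}(\mu-\sigma^2q_{t_i})\ud t+\mathsf v_{i+1}'(q_{t_i}).
\]
Let $[s,s']\subset[t_i,t_{i+1}]$. Then $T_\eta$ leaves $q_{t_i}$ unchanged and commutes with $\EE_{t_l}$ for $l>i$. The truncation in \eqref{clip} is $1$-Lipschitz. So backward induction gives
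\[
|\mathsf v_l'(x)\circ T_\eta-\mathsf v_l'(x)|\le C_1|\eta|\int_{t_l}^L|h|\qquad(l>i,\ |x|\le P),
\]
where $C_1=\|\mu'\|_\infty+P\|(\sigma^2)'\|_\infty$. Thus $|F\circ T_\eta-F|\le C_0|\eta|(s'-s)$, with $C_0=C_1\|\K\|_1$.

Differentiating \eqref{CM} at $\eta=0$ gives $|\EE_s\int_s^{s'}\widehat\beta\ud t|\le C_0(s'-s)$. Since $s$ and $s'$ are arbitrary, $|\widehat\beta|\le C_0$ almost everywhere. It\^o's formula for $(Z-\widehat Z)^2$, together with \eqref{close}, now gives
\[
L\,\EE\big(|\beta_0|-C_0\big)_+^2\le\EE\int_0^L(\beta-\widehat\beta)^2\ud t\le C(1+c)^2(1+\sqrt L).
\]
Letting $L\to\infty$ with $c$ fixed proves (ii).

\emph{Step 4: the envelope argument.} Let $[s,s']\subset[t_{i-1},t_i]$, with the convention $t_{-1}=-\infty$. The position $q\circ T_{-\eta}$ is a competitor that agrees with $q$ before $t_i$. Hence
\[
\EE_{t_i}\RRR_L(q)\ge\EE_{t_i}\RRR_L(q\circ T_{-\eta}).
\]
Multiply by the $\G_{t_i}$-measurable variable $\mathcal E_\eta$, and apply \eqref{CM} on the right:
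\[
\EE_s[\mathcal E_\eta\RRR_L(q)]\ge\EE_s\Big[\int_0^L\ell\big(Y_t+\eta h(t),q_t\big)\ud t-c\int_{(0,L]}|\mathrm dq|\Big].
\]
Equality holds at $\eta=0$. After integration over any set in $\G_s$, both sides are differentiable in $\eta$, so their derivatives at zero agree:
\[
\EE_s\big[\RRR_L(q)(B_{s'}-B_s)\big]=\EE_s\int_0^L\ell_y(Y_t,q_t)h(t)\ud t.
\]
This identifies the It\^o integrand of the optimal reward, without differentiating the position:
\[
\RRR_L(q)=\EE\RRR_L(q)+\int_{-\infty}^L\EE_s\Big[\int_0^L\ell_y(Y_t,q_t)\K(t-s)\ud t\Big]\ud B_s.
\]

Replace $q$ by $p$ in the stochastic integral. By Young's inequality and \eqref{close}, the error has $L^2$ norm at most $C\sqrt{1+c}$. The integral then becomes $\int_0^L\vartheta\ud B+\Phi_L(\ell_y(Y,p))$. Moreover, \eqref{ident}, \eqref{close} and (ii) give $\EE|\RRR_L(q)-\RRR_L(p)|\le C(1+c)$. By Lemma~\ref{kernel},
\[
\EE\Big|\RRR_L(p)-\half\Lambda(c)L-\int_0^L\vartheta\ud B\Big|\le C(1+c+L^H).
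\]
Inserting \eqref{ident} with $q=p$ proves \eqref{mart}. The bound on $\vartheta$ follows from $\K\in L^1$.
\end{proof}

\begin{lem}\label{exp}
Let $\lambda$ be predictable and uniformly bounded, and define $z$ and $A$ by \eqref{zA}. Let $\Gamma=\int\alpha\ud t+M$, where $\alpha$ is predictable and $M$ is a continuous martingale with $M_0=0$. Suppose that, for some $\Delta\to0$,
\[
\alpha^2\le C\Delta,\qquad \ud\av M\le C\Delta\ud t,\qquad\sup_{t\le T}\EE|A_t-\Gamma_t|\le C\Delta.
\]

(i) For regular $g$ and tame $\Xi\ge0$, the process $G=\int g\ud A$ satisfies
\[
\sup_t\EE[\Xi G_t^2]+\EE[\Xi\sup|G|^3]=O(\Delta^{1-}).
\]

(ii) Up to an error whose $L^1$ norm is $O(\Delta^{1-})$,
\[
\EE_0[u(T,z_T)]=u(0,z_0)+\EE_0\int_0^T\big(w\alpha\ud t-\lambda w_z\ud\av{M,W}\big).
\]

(iii) Suppose that $\Lambda$ converges. Let $F(t,z)$ be continuous in $(t,z,\Lambda)$, with at most exponential growth in $z$. Let $\mathsf a$ be a uniformly bounded process and $\overline{\mathsf a}$ a constant such that $\int_0^t(\mathsf a-\overline{\mathsf a})\ud s\to0$ in probability for each $t$. Then
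\[
\EE_0\int_0^TF(t,z_t)\,\mathsf a_t\ud t\longrightarrow\overline{\mathsf a}\int_0^T\EE F(t,z_t^*)\ud t\qquad\text{in }L^1,
\]
where the right side is computed with the limiting $\Lambda$.
\end{lem}

\begin{proof}
(i) The process $A$ is uniformly bounded and Lipschitz, and $A^2\le4\Gamma^2+2|A||A-\Gamma|$. So $\EE|A_t|^r\le C_r\Delta$ for $r\ge2$. Since $\sup|A|^3\le C\int_0^TA^2\ud t$, we also have $\EE\sup|A|^r\le C_r\Delta$ for $r\ge3$. Write $G=gA-\int A\ud g$. The H\"older and Burkholder--Davis--Gundy inequalities give $\|G_t\|_r\le C\Delta^{1/r'}$ for $r'>r>2$, and $\|\sup|G|\|_r\le C\Delta^{1/r'}$ for $r'>r>3$. Take $r'$ close to $2$ and to $3$, respectively.

(ii) For $g=\partial_z^ku$ with $k\le4$, It\^o's formula gives $\ud g=\LL g\ud A-\lambda g_z\ud W$. Hence
\[
u-wA+\half A^2\LL w-\half\int A^2\LL^2w\ud A
\]
is a martingale. By (i), $\EE_0[u(T,z_T)]=u(0,z_0)+\EE_0[w_TA_T]$ up to the stated error. The variable $A_T-\Gamma_T$ is tame, with $L^1$ norm at most $C\Delta$. So interpolation lets us replace $A_T$ by $\Gamma_T$.

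Write $w=\widehat w+G$, where $\widehat w=w_0-\int\lambda w_z\ud W$ and $G=\int\LL w\ud A$. Then
\[
\EE_0[\widehat w_T\Gamma_T]=\EE_0\int_0^T\big(\widehat w\alpha\ud t-\lambda w_z\ud\av{M,W}\big).
\]
By (i), replacing $\widehat w$ by $w$ on both sides costs $O(\Delta^{1-})$.

(iii) The processes $F(t,z_t)$ are tame and equicontinuous in $L^1$. Approximating them by step processes shows that $\mathsf a$ may be replaced by $\overline{\mathsf a}$. For real $y$, the process
\[
\exp\Big(\mathrm iy(z_t-z_0)+\half(y^2+\mathrm iy)\int_0^t\lambda^2\ud s\Big)
\]
is a bounded martingale, and $A_t\to0$ in probability. So the law of $z_t$ given $\G_0$ converges weakly, in probability, to that of $z_t^*$. Uniform integrability completes the proof.
\end{proof}

\begin{lem}\label{gaplem}
In the setting of \eqref{cost}--\eqref{dual}, let $\lambda$ be uniformly bounded and $\widetilde S$ regular. Let $\theta$ be a strategy such that $\sup|\theta|$ and $\sup\CC$ are tame, and put $\er=X^\theta-J$. Suppose that $\EE[\Xi\sup|\er|^3]=O(\Delta^{1-})$ for every tame $\Xi\ge0$, where $\Delta\to0$. Then $\theta'$ is admissible, and
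\[
\EE[\widetilde V-U(X_T^{\theta'})]\le\half\EE[\Xi_*\er_T^2]+\EE[e^{z_T}\CC_T]+O(\Delta^{1-}).
\]
Here $\Xi_*\ge0$ is tame, and $\Xi_*-|U''(J_T)|\to0$ in every $L^r$.
\end{lem}

\begin{proof}
The process $X'=X^{\theta'}$ equals $X^\theta$ before $T_*$, and equals $X^\theta_{T_*-}$ from then on, where $X^\theta_{0-}=x$. Hence $X'\ge\half\inf J>0$, and both $X'_T$ and $1/X_T'$ are tame. Moreover,
\[
\PP(T_*\le T)\le\EE\big[(2\sup|\er|/\inf J)^3\big]=O(\Delta^{1-}).
\]
Let $\Xi_*$ be the maximum of $|U''|$ between $J_T$ and $X'_T$. It is tame by Assumption~\ref{ass}. The stated convergence holds because $U''$ is continuous and $X_T'-J_T\to0$ in probability.

Since $U'(J_T)=e^{z_T}$,
\[
\EE[\widetilde V-U(X'_T)]=\EE\big[U(J_T)+U'(J_T)(X'_T-J_T)-U(X'_T)\big]+\EE\big[xe^{z_0}-e^{z_T}X'_T\big].
\]
The first integrand is at most $\half\Xi_*(X_T'-J_T)^2$. In this bound and in the second term, we may replace $X_T'$ by $X_T^\theta$ at a cost $O(\Delta^{1-})$, by H\"older's inequality. Finally, $e^z(x+\int\theta\ud\widetilde S)$ has a tame supremum, so it is a true martingale. Thus $\EE[xe^{z_0}-e^{z_T}X^\theta_T]=\EE[e^{z_T}\CC_T]$.
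\end{proof}

\end{document}
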